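# How Many Levels Does Kernel Operator Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Lu, Blanchet and Ying learn a linear operator between Sobolev reproducing kernel Hilbert spaces at the minimax rate, up to logarithms, by cutting the output spectrum into levels. They describe this structure as necessary, but give no lower bound on the number of levels. We say that a learner has $L$ levels if it knows the output eigenbasis only through $L$ nested spectral subspaces. Apart from this, it may be any function of the data. We determine the minimax exponent for every $L$. When the output space limits the rate, $\Theta(\ln\ln N)$ levels are necessary for every learner, and we find the number up to an additive constant. At the critical point the number is $\Theta(\ln N)$. When the input space limits the rate, a nonlinear estimator that learns its own features is optimal with a bounded number of levels, and sometimes with one.

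**Keywords:** Operator Learning, Multilevel Training, Minimax Lower Bound, Reduced-Rank Regression

## 1 Introduction

In operator learning, the error is often measured in a stronger norm than the one in which the noise is controlled. Jin et al. [1] studied this situation for linear operators between two Sobolev scales. They found that the minimax rate is the slower of an input rate and an output rate. To attain it, they divide the output spectrum into levels and run one ridge regression on each. Their construction uses $O(\ln\ln N)$ levels for $N$ samples, or $O(\ln N)$ when the two rates coincide.

Their case for the necessity of levels is geometric: a single ridge regression learns a rectangle of spectral coefficients, and no rectangle fits between their bias and variance contours. This reasoning does not apply to nonlinear methods. A learner that finds low-rank structure in the responses regularizes different output directions differently, without being told which directions are smooth. Levels might therefore be needed by ridge regression alone, or by the statistical problem itself.

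We settle this by treating levels as information. The learner receives the $L$ spectral subspaces that define its levels and may use them in any way. We prove a lower bound for all such learners and construct an estimator that attains it. The conclusion depends on which of the two rates is slower.

| Slower rate | Levels used in [1] | Levels necessary and sufficient |
|---|---|---|
| Output | $O(\ln\ln N)$ | $c\ln\ln N+O(1)$, with explicit $c$ |
| Equal | $O(\ln N)$ | $\Theta(\ln N)$ |
| Input | $O(\ln\ln N)$ | bounded in $N$ |

### 1.1 Related Work

**Learning linear operators.** Sobolev-norm rates for kernel regression were obtained in [2] and extended to vector-valued outputs in [3, 4], where the loss uses the ambient output norm. Our model and the staircase construction come from [1], the closest work. Chen and Sanz-Alonso [5] find minimax rates in Sobolev operator norms, and computational costs that are optimal among dense least-squares implementations. Chen, Li and Sanz-Alonso [6] adapt to unknown smoothness, and show that a Gaussian hierarchy with one regularity pair shared by all output bands can fail. Both papers use all the relevant dyadic output bands. We know of no earlier lower bound on the number of levels that covers arbitrary learners.

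**Singular value methods.** Matsuda [7] shows that blockwise Efron–Morris shrinkage adapts to an unknown quadratic loss at no asymptotic cost, for fixed output dimension and white noise. Here the dimension and the conditioning of the loss grow polynomially, and the cost can be polynomial too. Our estimator builds on reduced-rank regression [8]. Estimating a right singular subspace and then refitting appears in [9].

**Multilevel methods and lower bounds.** We use the telescoping sum of multilevel Monte Carlo [10], which was brought to training in [11]. Our lower bound borrows three general ideas: local perturbations of a subspace [12], rotations that a learner cannot detect [13], and the pigeonhole argument over a grid used for batched bandits [14].

### 1.2 Contribution

- We prove an information-theoretic lower bound for every number of levels. It involves the input and output parameters jointly, including the output eigenvalue decay, which is absent from the rate in [1]. Its exponent is unchanged if the levels are chosen after seeing the data.
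- We attain the bound for each fixed $L$ up to a constant, except on one hypersurface of parameters where a factor $\ln N$ remains.
- We determine how many levels the unrestricted minimax rate requires. The order of the count in [1] is optimal exactly when the output rate is at least as slow as the input rate.

## 2 Problem Formulation

### 2.1 Preliminary

Let $\mathcal H_{\rm in}$ and $\mathcal H_{\rm out}$ be infinite-dimensional separable real Hilbert spaces. The input law $P_{\rm in}$ has covariance $\mathcal C=\mathbb E\,u\otimes u$, with orthonormal eigenbasis $(\phi_i)$ and nonincreasing eigenvalues $(\mu_i)$.

The output Sobolev scale is defined by a covariance with orthonormal eigenbasis $\psi=(\psi_j)$ and eigenvalues of order $j^{-1/q}$, where $q\in(0,1)$. Every orthonormal basis arises in this way. Put

$$W\psi_j=j^{1/q}\psi_j,\qquad \Pi_y=\sum_{j\le y}\psi_j\otimes\psi_j .$$

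Up to constants, the $(\beta,\gamma)$-norm of [1] is

$$\|T\|_{\beta,\gamma}^2=\big\|W^{\frac{1-\gamma}2}T\,\mathcal C^{\frac{1-\beta}2}\big\|_{\rm HS}^2=\sum_{i,j}j^{\frac{1-\gamma}{q}}\mu_i^{1-\beta}\langle\psi_j,T\phi_i\rangle^2 .$$

### 2.2 Problem Formulation

We observe $N$ independent copies of $(u,v)$, where $u\sim P_{\rm in}$ and $v=\mathcal A_0u+\varepsilon$. Fix $0<\beta'<\beta<1$ and $0\le\gamma<\gamma'<1$. The loss is $\|\hat{\mathcal A}-\mathcal A_0\|_{\beta',\gamma'}^2$.

**Assumption 1 (Capacity).** $\mu_i\asymp i^{-1/p}$ for some $p\in(0,1)$.

**Assumption 2 (Embedding).** $\|\mathcal C^{-(1-\alpha)/2}u\|\le A_1$ almost surely, for some $\alpha\in(0,1)$ with $\alpha<\beta+p$.

**Assumption 3 (Noise).** $\mathbb E[\varepsilon\mid u]=0$ and $\mathbb E[\varepsilon\otimes\varepsilon\mid u]\preceq V$ for an operator $V$ with $\operatorname{tr}V\le\sigma^2$.

**Assumption 4 (Source).** $\|\mathcal A_0\|_{\beta,\gamma}\le B$.

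Here $B,\sigma>0$, and $\mathcal A_0u=\sum_i\langle u,\phi_i\rangle\mathcal A_0\phi_i$ converges in mean square. An *admissible instance* is a basis $\psi$ and a data law that satisfy these assumptions. Unless stated otherwise, constants depend only on the exponents and on the constants in the assumptions.

Jin et al. also assume bounded $\mathcal A_0u$ and Bernstein moments for the noise. Their upper and lower bounds match when $\alpha\le\beta$, and in that range boundedness follows from Assumptions 2 and 4. Our hard instances have Gaussian noise, so our lower bounds then hold in their class as well.

We abbreviate

$$a=\beta-\beta',\quad b=\gamma'-\gamma,\quad d=1-\gamma',\qquad X=\frac{\beta'+p}{a},\quad Y=\frac db,\quad \nu_*=\max\{X,Y\}.$$

The rate of [1] is $N^{-\theta_*}$, where

$$\theta_*=\frac1{1+\nu_*}=\min\Big\{\frac{\beta-\beta'}{\beta+p},\ \frac{\gamma'-\gamma}{1-\gamma}\Big\}.$$

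The input rate is the slower one when $X>Y$, and the output rate is the slower one when $X<Y$.

**Definition 1 ($L$-level learner).** An $L$-level learner chooses integer cut-offs $y_1\le\dots\le y_L$, which may depend on $N$ and the parameters. It returns any measurable, possibly randomized, function of the full sample and of $\Pi_{y_1},\dots,\Pi_{y_L}$. It has no other access to $\psi$. An *adaptive* $L$-level learner requests its $L$ projections one at a time, in any order, using the sample and the earlier answers.

The restriction can also be expressed when $\psi$ is fixed and known. Call an estimator $\mathcal L$ *$L$-level equivariant* if there are cut-offs $y_1,\dots,y_L$ such that, for every orthogonal $O$ commuting with all $\Pi_{y_l}$,

$$\mathcal L(\{u_i,Ov_i\})\ \text{ has the same law as }\ O\,\mathcal L(\{u_i,v_i\}).$$

Such an estimator has no preferred direction inside a level, but it may discover directions from the data.

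### 2.3 Examples

**Example 2.1 (Multilevel ridge regression).** With $y_0=0$, the estimator of [1] is

$$\sum_{l=1}^L(\Pi_{y_l}-\Pi_{y_{l-1}})\,\hat{\mathbb E}[v\otimes u]\,(\hat{\mathcal C}+\lambda^{(l)})^{-1}.$$

It is an $L$-level learner. It remains one if the regularization parameters are tuned on the data, or if each ridge regression is replaced by reduced-rank or nuclear-norm regression.

**Example 2.2 (Coarse-to-fine training).** Consider a deep linear network whose last layer has an isotropic Gaussian initialization on the range of $\Pi_{y_L}$. Train it by stochastic gradient descent, in any number of stages, on weighted sums of the losses $\|\Pi_{y_l}(\mathcal Au-v)\|^2$. Rotating the responses within levels rotates the law of the last layer in the same way. The trained operator is therefore $L$-level equivariant.

## 3 Information Theoretic Lower Bound

For $z\in[0,1]$ define

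$$\kappa(z)=\frac{\beta'z}{a}+\min\Big\{\frac{pz}{a},\frac{q(1-z)}{b}\Big\},\qquad \bar\kappa(z)=\max_{0\le w\le z}\kappa(w).$$

For $\nu\ge\nu_*$ consider the recursion

$$z_0=1,\qquad z_l=\Big(1-\frac{\nu-\bar\kappa(z_{l-1})}{Y}\Big)_+ . \tag{1}$$

Since $\bar\kappa(z)\le Xz$ and $\nu\ge Xz+Y(1-z)$, the sequence is nonincreasing. Each $z_l$ is continuous and nonincreasing in $\nu$, and $z_1=0$ when $\nu=X+Y$. We may therefore define

$$\nu_L=\min\{\nu\ge\nu_*:z_L=0\},\qquad \theta_L=\frac1{1+\nu_L}.$$

**Theorem 1.** *Let $P_{\rm in}$ satisfy Assumptions 1 and 2. There is $c>0$, independent of $N$ and $L$, with the following property. For every $L$-level learner, even one that knows $P_{\rm in}$, there is an admissible instance with input law $P_{\rm in}$ and Gaussian noise on which*

$$\|\hat{\mathcal A}-\mathcal A_0\|^2_{\beta',\gamma'}\ge cN^{-\theta_L}$$

*with probability at least $0.99$. The same holds for every $L$-level equivariant estimator, with any prescribed basis $\psi$. It also holds for adaptive $L$-level learners, with $c$ depending on $L$.*

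The next proposition solves the recursion.

**Proposition 2.** *Let $\xi=\dfrac{qa}{qa+pb}$ and $S_L=\sum_{i=0}^{L-1}(Y/X)^i$. Then*

$$\max\Big\{X,\ Y+\frac{\xi X}{S_L}\Big\}\le\nu_L\le Y+\frac X{S_L}, \tag{2}$$

*with equality on the left whenever $\beta'b\le qa$.*

**Remark 1.** Take $p=q=\frac12$, $\beta=\frac34$, $\beta'=\frac14$ and $\gamma=0$. If $\gamma'=\frac14$, then $\theta_1,\theta_2,\theta_3=\frac15,\frac3{13},\frac7{29}$, and no finite $L$ reaches $\theta_*=\frac14$. If $\gamma'=\frac23$, then already $\theta_1=\theta_*=\frac25$.

## 4 On the Shape of a Level

We now show that Theorem 1 is sharp. The question behind both bounds is the following.

> *How far can a level extend beyond the output frequencies that have to be learned?*

### 4.1 Intuitive Explanation

Let $\Lambda=N^{1/(1+\nu)}$, so that the target error is $1/\Lambda$. The bias contour $x^{a/p}y^{b/q}=\Lambda$ of [1] is traced by

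$$x(z)=\Lambda^{pz/a},\qquad y(z)=\Lambda^{q(1-z)/b}. \tag{3}$$

We use this notation throughout. The rest of this subsection is informal.

At input frequency $x=x(z)$, the first $y=y(z)$ output coordinates must be learned. Suppose that the level containing $y$ extends to $y'$. Ridge regression fits about $x$ features to the whole level, at a worst-case variance of $x\cdot x^{\beta'/p}(y')^{d/q}/N$.

However, the block that must be learned has rank at most $\min\{x,y\}$. A learner that first identifies this many features pays only

$$\frac{\min\{x,y\}\,x^{\beta'/p}\,(y')^{d/q}}{N}=\frac{\Lambda^{\kappa(z)}(y')^{d/q}}N .$$

This remaining cost is unavoidable. Each learned output direction is slightly tilted by the noise, and the tilt can point toward the roughest part of the level. Keeping the cost below $1/\Lambda$ gives recursion (1).

The saving occurs where $y<x$. If $X>Y$, the bias and variance contours meet at $y=1$, and the saving removes the need for short steps near that point. If $X<Y$, they meet at $x=1$, where there is no saving.

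### 4.2 Regularization via Learned Features

Take $\nu=\nu_L$ and cut-offs $y_l=\lceil y(z_l)\rceil$. For $0\le k\le k_N=\lfloor a^{-1}\log_2\Lambda\rfloor$ put

$$\lambda_k=2^{-k},\qquad r_k=\big\lceil(\Lambda\lambda_k^a)^{q/b}\big\rceil,\qquad l(k)=\min\{l\ge1:y_l\ge r_k\}.$$

The last quantity is defined because $y_L=r_0\ge r_k$.

Split the sample into halves $s=1,2$ of size $n=\lfloor N/2\rfloor$, with empirical means $\hat{\mathbb E}_s$ and input covariances $\hat{\mathcal C}_s$. Define

$$R_k^{(s)}=\hat{\mathbb E}_s[v\otimes u](\hat{\mathcal C}_s+\lambda_k)^{-1},\qquad D_k^{(s)}=R_k^{(s)}-R_{k-1}^{(s)},\qquad M_k=(\hat{\mathcal C}_1+\lambda_k)^{1/2},$$

where $R_{-1}^{(s)}=0$. Let $P_k$ be the orthogonal projection onto the top $r_k$ right singular vectors of $D^{(1)}_kM_k$, or onto all of them if its rank is smaller. Our estimator is

$$\hat{\mathcal A}=\sum_{k=0}^{k_N}\Pi_{y_{l(k)}}\,D_k^{(2)}\,M_kP_kM_k^{-1}. \tag{4}$$

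The first half selects input features and the second half fits them. The basis $\psi$ enters only through the $L$ projections.

**Theorem 3.** *Fix $L$ and suppose $\beta'b\ne qa$. There are constants $C_L$ and $N_0$ such that, for every admissible instance, $N\ge N_0$ and $\tau\ge1$, the estimator (4) satisfies*

$$\|\hat{\mathcal A}-\mathcal A_0\|_{\beta',\gamma'}^2\le C_L\,\tau\,N^{-\theta_L}$$

*with probability at least $1-1/\tau-1/N$. If $\beta'b=qa$, the bound holds with an extra factor $\ln N$.*

**Remark 2.** With $P_k=I$, the sum (4) telescopes to the estimator of Example 2.1 on half of the sample. Lemma B.4 shows that this version, with suitable cut-offs, achieves the exponent given by the right side of (2). For $\beta'b\le qa$, learning the features thus multiplies the excess $X/S_L$ by $\xi<1$, until the unrestricted rate is reached.

## 5 The Optimal Number of Levels

Fix a sufficiently large constant $C$. Let $L_N$ be the least $L$ for which some $L$-level learner has loss at most $CN^{-\theta_*}$ with probability at least $1/2$ on every admissible instance.

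**Theorem 4.** *As $N\to\infty$, the following hold.*

1. *If $X<Y$, then $L_N=\dfrac{\ln\ln N}{\ln(Y/X)}+O(1)$.*
2. *If $X=Y$, then $L_N\asymp\ln N$.*
3. *If $X>Y$, then $L_*=\min\{L:\nu_L=X\}$ is finite. For large $N$ we have $L_N=L_*$ if $\beta'b\ne qa$, and $L_N\in\{L_*,L_*+1\}$ otherwise. When $\beta'b\le qa$,*

$$L_*=\left\lceil\frac{\ln\big(1+\frac{qa}{pb}\big)}{\ln(X/Y)}\right\rceil .$$

**Remark 3.** The guarantee in [1] loses a power of $\ln N$. If a fixed positive power is allowed in the definition of $L_N$, the same proof gives $(1+o(1))\ln\ln N/\ln(Y/X)$ in the first case and $\Theta(\ln N/\ln\ln N)$ in the second.

## 6 Conclusion and Discussion

The output rate discovered in [1] can be attained only with a growing amount of information about the output geometry, whatever the learning algorithm. When the input rate is strictly slower, boundedly many subspaces suffice and the data supply the rest. These are statements about information: they do not bound the running time of a learner that uses the entire eigenbasis. We have not determined whether the logarithm at $\beta'b=qa$ is needed, and our upper bound does not cover $\alpha\ge\beta+p$.

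## Appendix A Proof of the lower bound

In the appendices, an unmarked norm of a matrix or operator is its Hilbert–Schmidt norm.

### A.1 Preliminaries

**Lemma A.1.** *Let $G$ be an $r\times m$ standard Gaussian matrix and let $g_1,\dots,g_N\sim\mathcal N(0,I_r)$, all independent. Let $\mathcal F_0$ be a $\sigma$-field independent of them, and let $\zeta_1,\dots,\zeta_N\in\mathbb R^m$ be $\mathcal F_0$-measurable with $\mathbb E\|\zeta_i\|^2=m$. Fix $s$ with $s^2\le1/N$, and let $\mathcal F$ be generated by $\mathcal F_0$ and the vectors $sG\zeta_i+g_i$. For $\mathcal F$-measurable $F\in\mathbb R^{m\times m}$ and $T\in\mathbb R^{r\times m}$, and $\delta\in(0,1)$,*

$$\mathbb P\big(\operatorname{tr}F\ge m/2\ \text{ and }\ \|T-GF\|^2\le\delta^3rm/256\big)\le\delta .$$

*Proof.* Given $\mathcal F$, the rows of $G$ are independent Gaussian vectors with covariance $\Gamma=(I+s^2\sum_i\zeta_i\zeta_i^\top)^{-1}$. Since $\mathbb E\operatorname{tr}\Gamma^{-1}\le2m$, we have $\operatorname{tr}\Gamma^{-1}\le4m/\delta$ with probability at least $1-\delta/2$.

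Suppose this holds and $\operatorname{tr}F\ge m/2$. By Cauchy–Schwarz, the conditional covariance of $T-GF$ has trace

$$r\operatorname{tr}(F^\top\Gamma F)\ge\frac{r(\operatorname{tr}F)^2}{\operatorname{tr}\Gamma^{-1}}\ge\frac{\delta rm}{16}.$$

Apply Lemma D.1 conditionally, with $t=\delta^2/16$. ∎

Our instances will depend on a random $G$. It suffices to show that, with probability at least $0.99$ over $G$, the data and the learner's randomness, the instance is admissible and the loss is large. Fubini's theorem then supplies one admissible value of $G$ for which the loss is large with probability at least $0.99$.

We first recover the unrestricted bound of [1] in the form we need.

**Lemma A.2.** *Every estimator, even one that knows $\psi$ and $P_{\rm in}$, has loss $\gtrsim N^{-\theta_*}$ with probability at least $0.99$ on some admissible instance with Gaussian noise and these $\psi$ and $P_{\rm in}$.*

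*Proof.* For integers $x,y\ge1$, let $\zeta(u)=(\mu_i^{-1/2}\langle u,\phi_i\rangle)_{x\le i<2x}$. Take $G$ of size $1\times x$ and

$$\mathcal A_0u=h\,G\zeta(u)\,\psi_y,\qquad\varepsilon=\sigma g\,\psi_y,\qquad h^2=\min\{c_0x^{-1-\beta/p}y^{-(1-\gamma)/q},\ \sigma^2/N\}.$$

With probability at least $0.995$ we have $\|G\|^2\le200x$, which makes the instance admissible if $c_0$ is small. Apply Lemma A.1 with $s=h/\sigma$, $F=I$, $T=(h^{-1}\mu_i^{1/2}\langle\psi_y,\hat{\mathcal A}\phi_i\rangle)_i$ and $\delta=0.005$. With probability at least $0.995$, the loss is

$$\gtrsim x^{\beta'/p}y^{d/q}h^2x\asymp\min\{x^{-a/p}y^{-b/q},\ x^{1+\beta'/p}y^{d/q}/N\}.$$

Choose $(x,y)=(\lceil N^{p/(\beta+p)}\rceil,1)$ if $X\ge Y$, and $(x,y)=(1,\lceil N^{q/(1-\gamma)}\rceil)$ otherwise. ∎

### A.2 Hiding a subspace inside a level

Fix a reference basis $\psi^0$ and integers $x,y\ge1$ and $y'\ge2y$. Put

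$$r=\min\{x,y\},\qquad \mathcal I=\{y,\dots,y+r-1\},\qquad\mathcal I'=\{y',\dots,y'+r-1\}.$$

Use $\psi^0$ to identify the span of these $2r$ coordinates with $\mathbb R^r\oplus\mathbb R^r$. Let $G$ be an $r\times r$ standard Gaussian matrix, and set

$$h^2=\frac{c_0}{r}\,x^{-\beta/p}y^{-(1-\gamma)/q},\qquad\eta^2=\frac1r\min\Big\{1,\frac{\sigma^2}{Nh^2}\Big\},\qquad\Omega=\eta G .$$

Define the true basis $\psi$ by Gram–Schmidt as follows.

- The vectors indexed by $\mathcal I$ span the graph $\{(f,\Omega f):f\in\mathbb R^r\}$.
- The vectors indexed by $\mathcal I'$ span its orthogonal complement $\{(-\Omega^\top f,f):f\in\mathbb R^r\}$.
- All other vectors agree with $\psi^0$.

In particular, **$\Pi_m$ does not depend on $G$ unless $y\le m<2y'$.**

With $\zeta(u)=(\mu_i^{-1/2}\langle u,\phi_i\rangle)_{x\le i<x+r}$ and $g\sim\mathcal N(0,I_r)$, let

$$\mathcal A_0u=h\,\big(\zeta(u),\ \Omega\zeta(u)\big),\qquad\varepsilon=\big(0,\ \sigma g/\sqrt r\big).$$

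We call this construction the *block* $(x,y,y')$. Its *block loss* is the part of the loss with $x\le i<x+r$ and $j\in\mathcal I\cup\mathcal I'$.

**Lemma A.3.** *Let $\hat{\mathcal A}$ depend on the sample and on side information which, jointly with the inputs, is independent of $G$ and the noise. For each $\delta\in(0,1)$ there are $c_0,c_1>0$ such that, with probability at least $1-2\delta$, the instance is admissible and the block loss is at least*

$$c_1\min\big\{x^{-a/p}y^{-b/q},\ \ r\,x^{\beta'/p}(y')^{d/q}/N\big\}. \tag{5}$$

*Proof.* The noise covariance has trace $\sigma^2$. The standard bound $\mathbb E\|G\|_{\rm op}\le2\sqrt r$ gives $\|\Omega\|_{\rm op}\le2/\delta$ with probability at least $1-\delta$. The range of $\mathcal A_0$ is spanned by vectors $\psi_j$ with $j<2y$. On this event, therefore,

$$\|\mathcal A_0\|_{\beta,\gamma}^2\lesssim x^{\beta/p}y^{(1-\gamma)/q}h^2r\,(1+4/\delta^2),$$

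and the instance is admissible for small $c_0$.

Let $h\binom FT$ be the $2r\times r$ matrix whose columns are the reference coordinates in $\mathcal I\cup\mathcal I'$ of $\mu_i^{1/2}\hat{\mathcal A}\phi_i$, for $x\le i<x+r$. The corresponding matrix of $\mathcal A_0$ is $h\binom I\Omega$.

All indices in $\mathcal I\cup\mathcal I'$ are at least $y$, so the block loss is

$$\gtrsim x^{\beta'/p}h^2y^{d/q}\,\|F-I\|^2. \tag{6}$$

Components orthogonal to the graph have weight at least $(y')^{d/q}$. The map $(f,t)\mapsto t-\Omega f$ vanishes on the graph and has operator norm $(1+\|\Omega\|_{\rm op}^2)^{1/2}$. Hence the block loss is also

$$\gtrsim x^{\beta'/p}h^2(y')^{d/q}\,\frac{\|T-\Omega F\|^2}{1+\|\Omega\|^2_{\rm op}}. \tag{7}$$

If $\|F-I\|^2>r/4$, then (6) is $\gtrsim x^{-a/p}y^{-b/q}$, as required. Otherwise $\operatorname{tr}F\ge r/2$.

The first component of a response is a known function of its input. The second, multiplied by $\sqrt r/\sigma$, is $sG\zeta(u)+g$ with $s^2=rh^2\eta^2/\sigma^2\le1/N$. Apply Lemma A.1 to $F$ and $T/\eta$. Outside an event of probability at most $\delta$, the inequality $\operatorname{tr}F\ge r/2$ implies

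$$h^2\|T-\Omega F\|^2\gtrsim_\delta h^2\eta^2r^2=\min\{h^2r,\ \sigma^2r/N\}.$$

Substituting into (7) and using $y'\ge y$ proves (5). ∎

### A.3 Proof of Theorem 1

If $\nu_L=\nu_*$, use Lemma A.2. Assume from now on that $\nu=\nu_L>\nu_*$, and recall that $N=\Lambda^{1+\nu}$.

By continuity and minimality of $\nu_L$, the expression inside the positive part in (1) is exactly zero at step $L$. Thus $\bar\kappa(z_{L-1})=\nu-Y>0$. It follows that $z_{L-1}>0$, so no earlier step is truncated.

Put $z_{L+1}=1-\nu/Y<0$, and use (3) to define $y(z)$ for negative $z$ too. For $0\le l\le L$, let $w_l$ maximize $\kappa$ on $[0,z_l]$. Then

$$\kappa(w_l)+Y(1-z_{l+1})=\nu,\qquad0\le l\le L. \tag{8}$$

**Case 1: $y(z_{l+1})<10\,y(w_l)$ for some $l$.** By (8) and $\kappa(w)\le Xw$,

$$Y(w_l-z_{l+1})=\nu-\kappa(w_l)-Y(1-w_l)\ge\nu-\nu_* .$$

Hence $\Lambda^{\nu-\nu_*}\le10^{d/q}$. This gives $N\lesssim\Lambda^{1+\nu_*}$, that is, $N^{-\theta_L}\lesssim N^{-\theta_*}$. Lemma A.2 finishes this case for all three kinds of learner.

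**Case 2: $y(z_{l+1})\ge10\,y(w_l)$ for every $l$.** For $0\le l\le L$, define block $l$ by

$$x=\lceil x(w_l)\rceil,\qquad y=\lceil y(w_l)\rceil,\qquad y'=\lfloor y(z_{l+1})/2\rfloor .$$

Then $y'\ge5y(w_l)-1\ge4y(w_l)\ge2y$. Its index range $[y,2y')$ lies in $[y(z_l),y(z_{l+1}))$, so the $L+1$ ranges are disjoint. Both terms of (5) have order $1/\Lambda$, because (3) and (8) give

$$x^{-a/p}y^{-b/q}\asymp\Lambda^{-1},\qquad \frac{r\,x^{\beta'/p}(y')^{d/q}}N\asymp\Lambda^{\kappa(w_l)+Y(1-z_{l+1})-1-\nu}=\Lambda^{-1}.$$

**Fixed cut-offs.** One of the $L+1$ ranges contains no cut-off. Use that block. The projections given to the learner do not depend on $G$, so Lemma A.3 applies with $\delta=0.005$. None of the constants depends on $L$.

**Equivariant estimators.** Take the prescribed basis as $\psi^0$ and use the same block. The resulting hard instance has $\psi=O\psi^0$ for an orthogonal $O$ commuting with every $\Pi_{y_l}$. The instance with basis $\psi^0$, operator $O^{-1}\mathcal A_0$ and noise $O^{-1}\varepsilon$ is admissible. By equivariance, the loss has the same law on the two instances.

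**Adaptive cut-offs.** Use all $L+1$ blocks at once, with independent matrices and noises, and with $B^2$ and $\sigma^2$ divided by $L+1$. The blocks occupy orthogonal output subspaces, so their squared source norms and their noise traces add.

Let $\hat{\mathcal A}^{(l)}$ be the learner's output on the true sample and random seed when its requests are answered as if block $l$ still had its reference basis. These answers do not involve the matrix of block $l$. Lemma A.3 therefore applies to $\hat{\mathcal A}^{(l)}$, with the other blocks as side information.

Take $\delta=0.005/(L+1)$. With probability at least $0.99$, the instance is admissible and, for every $l$, the loss of $\hat{\mathcal A}^{(l)}$ on block $l$ is at least $c_L/\Lambda$. The actual run makes no request in the range of some block $l$. By induction over the requests, $\hat{\mathcal A}=\hat{\mathcal A}^{(l)}$ for that $l$. ∎

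## Appendix B Proof of the upper bound

Let $\mathcal E$ be the event that, for $s=1,2$ and all $\lambda\ge N^{-1/(\beta+p)}$,

$$\tfrac12(\mathcal C+\lambda)\preceq\hat{\mathcal C}_s+\lambda\preceq\tfrac32(\mathcal C+\lambda).$$

It depends only on the inputs, and $\mathbb P(\mathcal E)\ge1-1/N$ for $N\ge N_0$ by Lemma D.2. Since $\nu\ge X$, every $\lambda_k$ satisfies $\lambda_k\ge\Lambda^{-1/a}\ge N^{-1/(\beta+p)}$. On $\mathcal E$ we thus have $\|TM_k\|\asymp\|T(\mathcal C+\lambda_k)^{1/2}\|$ for all $T$. By Markov's inequality, it suffices to bound the expectation of $1_{\mathcal E}$ times the loss.

### B.1 Bias

The first lemma is an instance of the $J$-method of interpolation [15].

**Lemma B.1.** *For any operators $T_0,\dots,T_{k_N}$,*

$$\Big\|\sum_kT_k\Big\|_{\beta',\gamma'}^2\lesssim\sum_k\lambda_k^{-\beta'}\big\|W^{d/2}T_k(\mathcal C+\lambda_k)^{1/2}\big\|^2 .$$

*Proof.* For an eigenpair $(\mu,\phi)$ of $\mathcal C$, Cauchy–Schwarz gives

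$$\mu^{1-\beta'}\Big\|\sum_kW^{d/2}T_k\phi\Big\|^2\le\Big(\sum_k\frac{\mu^{1-\beta'}\lambda_k^{\beta'}}{\mu+\lambda_k}\Big)\sum_k\lambda_k^{-\beta'}(\mu+\lambda_k)\|W^{d/2}T_k\phi\|^2 .$$

The first factor is at most $\sum_k\min\{(\lambda_k/\mu)^{\beta'},(\mu/\lambda_k)^{1-\beta'}\}\lesssim1$. Sum over the eigenpairs. ∎

Let $\bar R_k=\mathcal A_0\mathcal C(\mathcal C+\lambda_k)^{-1}$, $\bar R_{-1}=0$ and $\Delta_k=\bar R_k-\bar R_{k-1}$. Define

$$B_k^2=\lambda_k^{-\beta}\big\|W^{(1-\gamma)/2}\Delta_k(\mathcal C+\lambda_k)^{1/2}\big\|^2 .$$

**Lemma B.2.** *We have $\sum_kB_k^2\lesssim1$ and $\|\mathcal A_0-\bar R_{k_N}\|_{\beta',\gamma'}^2\lesssim1/\Lambda$.*

*Proof.* We can write $\Delta_k=\mathcal A_0f_k(\mathcal C)$, where $0\le f_k(\mu)\lesssim\mu\lambda_k/(\mu+\lambda_k)^2$ for $\mu\le\mu_1$. The first claim follows from Assumption 4 and

$$\sum_k\frac{\lambda_k^{-\beta}(\mu+\lambda_k)f_k(\mu)^2}{\mu^{1-\beta}}\lesssim\sum_k\frac{\mu^{1+\beta}\lambda_k^{2-\beta}}{(\mu+\lambda_k)^3}\lesssim1 .$$

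For the second, use $W\succeq I$, the inequality $\mu^a\lambda^2/(\mu+\lambda)^2\le\lambda^a$, and $\lambda_{k_N}^a\le2^a/\Lambda$. ∎

### B.2 Variance

**Lemma B.3.** *Let $O$ be $I$ or $W^{d/2}\Pi_y$, and let $s\in\{1,2\}$. Let $P$ be an orthogonal projection of rank at most $r\le\infty$ that is determined by the other half of the sample. Then*

$$\mathbb E\,1_{\mathcal E}\big\|O(D_k^{(s)}-\Delta_k)M_kP\big\|^2\lesssim\frac{\lambda_k^{-p}+\operatorname{tr}(OVO^*)\min\{r,\lambda_k^{-p}\}}N .$$

*Proof.* It suffices to treat $R_m^{(s)}-\bar R_m$ for $m\in\{k-1,k\}$ with $m\ge0$. Write $\lambda=\lambda_m$ and drop the index $s$. Since $\mathbb E[(\mathcal A_0-\bar R_m)u\otimes u]=\lambda\bar R_m$,

$$R_m-\bar R_m=(U+Z)(\hat{\mathcal C}+\lambda)^{-1},$$

where

$$U=(\hat{\mathbb E}-\mathbb E)[(\mathcal A_0-\bar R_m)u\otimes u],\qquad Z=\hat{\mathbb E}[\varepsilon\otimes u].$$

On $\mathcal E$ we have $\|(\hat{\mathcal C}+\lambda)^{-1/2}M_k\|_{\rm op}^2\le3$ and $\|(\mathcal C+\lambda)^{1/2}(\hat{\mathcal C}+\lambda)^{-1/2}\|_{\rm op}^2\le2$.

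**The term $U$.** Assumption 2 gives $\|(\mathcal C+\lambda)^{-1/2}u\|^2\le A_1^2\lambda^{-\alpha}$. Assumption 4 gives $\mathbb E\|O(\mathcal A_0-\bar R_m)u\|^2\le B^2\lambda^\beta$. The contribution of $U$ is therefore at most

$$6\,\mathbb E\|OU(\mathcal C+\lambda)^{-1/2}\|^2\le\frac{6A_1^2B^2\lambda^{\beta-\alpha}}n\lesssim\frac{\lambda^{-p}}N .$$

**The term $Z$.** Condition on all inputs and on the other half. This fixes $\mathcal E$, $M_k$ and $P$, while the noises in $Z$ remain independent and centered. On $\mathcal E$,

$$\begin{aligned}\mathbb E\big[\|OZ(\hat{\mathcal C}+\lambda)^{-1}M_kP\|^2\,\big|\,\cdot\,\big]&\le\frac{\operatorname{tr}(OVO^*)}n\big\|\hat{\mathcal C}^{1/2}(\hat{\mathcal C}+\lambda)^{-1}M_kP\big\|^2\\&\le\frac{3\operatorname{tr}(OVO^*)}n\min\big\{r,\ \operatorname{tr}[\hat{\mathcal C}(\hat{\mathcal C}+\lambda)^{-1}]\big\}.\end{aligned}$$

On $\mathcal E$ the last trace is at most $2\operatorname{tr}[\hat{\mathcal C}(\mathcal C+\lambda)^{-1}]$, whose mean is $2\sum_i\mu_i/(\mu_i+\lambda)\lesssim\lambda^{-p}$. ∎

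### B.3 Proof of Theorem 3

Fix $k$ and abbreviate

$$\Theta=\Delta_kM_k,\quad\hat\Theta=D_k^{(1)}M_k,\quad\Pi=\Pi_{y_{l(k)}},\quad P=P_k,\quad r=r_k,\quad\rho=\|W^{(1-\gamma)/2}\Theta\|.$$

On $\mathcal E$ we have $\rho^2\lesssim\lambda_k^\beta B_k^2$. Let $T_k$ be the $k$-th summand of (4) minus $\Delta_k$. Then

$$T_kM_k=\Pi(D_k^{(2)}-\Delta_k)M_kP-(I-\Pi)\Theta-\Pi\Theta(I-P). \tag{9}$$

Since $y_{l(k)}\ge r$ and $1-\gamma=b+d$, the second term satisfies

$$\|W^{d/2}(I-\Pi)\Theta\|^2\le r^{-b/q}\rho^2 .$$

For the third term, $\hat\Theta P$ is a best approximation of $\hat\Theta$ of rank at most $r$, and $\Pi_r\Theta$ has rank at most $r$. Thus

$$\|\Theta(I-P)\|\le\|\hat\Theta-\Theta\|+\|\hat\Theta-\Pi_r\Theta\|\le2\|\hat\Theta-\Theta\|+r^{-(1-\gamma)/(2q)}\rho .$$

Splitting the output coordinates at $r$ now gives

$$\|W^{d/2}\Pi\Theta(I-P)\|^2\le r^{d/q}\|\Theta(I-P)\|^2+r^{-b/q}\rho^2\le8r^{d/q}\|\hat\Theta-\Theta\|^2+3r^{-b/q}\rho^2 .$$

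So the error in selecting features carries the weight $r^{d/q}$, however far the level extends.

Apply Lemma B.3 to $\hat\Theta-\Theta$ and to the first term of (9). Sum over $k$ using Lemmas B.1 and B.2, together with $\lambda_k^ar_k^{-b/q}\le1/\Lambda$. This yields

$$\mathbb E\,1_{\mathcal E}\|\hat{\mathcal A}-\mathcal A_0\|_{\beta',\gamma'}^2\lesssim\frac1\Lambda+\frac1N\sum_k\lambda_k^{-\beta'-p}r_k^{d/q}+\frac1N\sum_k\lambda_k^{-\beta'}\min\{r_k,\lambda_k^{-p}\}\,y_{l(k)}^{d/q}. \tag{10}$$

Write $\lambda_k=\Lambda^{-t_k/a}$, where $t_k=ak/\log_2\Lambda\in[0,1]$. Then $r_k=\lceil y(t_k)\rceil$.

**The first sum.** Including the factor $1/N$, it has order

$$\Lambda^{-1}\sum_k\Lambda^{Xt_k+Y(1-t_k)-\nu}.$$

If $X\ne Y$, the summands are at most one and form a geometric sequence with fixed ratio $2^{a(X-Y)}\ne1$. If $X=Y$, then $\nu_L>Y$ by (2), and there are $O(\ln\Lambda)$ summands equal to $\Lambda^{Y-\nu_L}$. In both cases the total is $O_L(1/\Lambda)$.

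**The second sum.** If $t_k\in[z_l,z_{l-1}]$, then $y_{l(k)}\le y_l$. By (1), $y_l^{d/q}\lesssim\Lambda^{Y(1-z_l)}\le\Lambda^{\nu-\bar\kappa(z_{l-1})}$. The last term of (10) is therefore

$$\lesssim\Lambda^{-1}\sum_{l=1}^L\ \sum_{k:\,t_k\in[z_l,z_{l-1}]}\Lambda^{\kappa(t_k)-\bar\kappa(z_{l-1})}. \tag{11}$$

Every summand is at most one. The function $\kappa$ has slope $X$ on $[0,\xi]$ and slope $\beta'/a-q/b$ on $[\xi,1]$.

If $\beta'b\ne qa$, each inner sum consists of at most two geometric sequences with fixed ratios different from one. Then (11) is $O(L/\Lambda)$. If $\beta'b=qa$, counting the summands gives $O_L(\ln N/\Lambda)$. ∎

### B.4 A bound that is uniform in the number of levels

When $L$ grows with $N$, we use the staircase estimator of [1].

**Lemma B.4.** *Use (4) with $P_k=I$ and $\nu=Y+X/S_L$, and replace $\bar\kappa(z)$ by $Xz$ in (1). For $N\ge N_0$, the loss is at most $C\tau N^{-1/(1+\nu)}$ with probability at least $1-1/\tau-1/N$. The constants $C$ and $N_0$ do not depend on $L$.*

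*Proof.* The calculation in C.1 shows that $\nu\ge\nu_*$ and $z_L=0$. The third term of (9) now vanishes. With $V_{jj}=\langle\psi_j,V\psi_j\rangle$, Lemmas B.1–B.3 bound the expected loss on $\mathcal E$ by a constant times

$$\frac1\Lambda+\frac1N\sum_k\lambda_k^{-\beta'-p}+\frac1N\sum_jV_{jj}\,j^{d/q}\sum_{k:\,y_{l(k)}\ge j}\lambda_k^{-\beta'-p}.$$

The middle term is $\lesssim\Lambda^X/N\le1/\Lambda$. In the last term, each inner sum is at most a constant times its largest summand. That term is thus

$$\lesssim\frac{\sigma^2}{N}\max_k\lambda_k^{-\beta'-p}y_{l(k)}^{d/q}.$$

For $t_k\in[z_l,z_{l-1}]$, the quantity being maximized is $\lesssim\Lambda^{Xz_{l-1}+Y(1-z_l)}\le\Lambda^\nu=N/\Lambda$. ∎

## Appendix C Proofs for the number of levels

### C.1 Proof of Proposition 2

We have $X\min\{z,\xi\}\le\bar\kappa(z)\le Xz$, with equality on the left if $\beta'b\le qa$. All three functions are nondecreasing, so the sequences they generate through (1) are ordered in the same way. It suffices to solve (1) with $\bar\kappa(z)$ replaced by $X\min\{z,\omega\}$, for $\omega\in\{\xi,1\}$.

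Since $\nu\ge X\omega+Y(1-\omega)$, we have $z_1\le\omega$. For $l\ge1$, the value $z_l$ is therefore the $l$-th iterate, started at $\omega$, of

$$z\mapsto\Big(\frac XYz-\Big(\frac\nu Y-1\Big)\Big)_+ .$$

Once the untruncated iteration becomes nonpositive, it stays so. Thus $z_L=0$ if and only if

$$\omega(X/Y)^L\le(\nu/Y-1)\sum_{i<L}(X/Y)^i,$$

which is equivalent to $\nu\ge Y+\omega X/S_L$.

Finally, $Y+X/S_L\ge\nu_*$. This is clear if $X\le Y$, and follows from $S_L<X/(X-Y)$ if $X>Y$. ∎

### C.2 Proof of Theorem 4

**The cases $X\le Y$.** By (2), both $\theta_*-\theta_L$ and $\theta_*-(1+Y+X/S_L)^{-1}$ have order $1/S_L$, uniformly in $L$. Theorem 1 shows that $S_L\gtrsim\ln N$ is necessary. Lemma B.4 shows that $S_L\ge\ln N$ is sufficient when $C$ is large.

If $X<Y$, then $S_L\asymp(Y/X)^L$, which proves part 1. If $X=Y$, then $S_L=L$, which proves part 2. Replacing $\ln N$ by a constant multiple of $\ln N/\ln\ln N$ proves Remark 3.

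**The case $X>Y$.** Run (1) with $\nu=X$. Since $\bar\kappa(1)=\max\{X\xi,\beta'/a\}<X$, we have $z_1<1$. As long as $z_l>0$,

$$1-z_l=\frac{X-\bar\kappa(z_{l-1})}Y\ge\frac XY(1-z_{l-1}).$$

So $L_*$ is finite. When $\beta'b\le qa$, Proposition 2 shows that $\nu_L=X$ if and only if $(Y/X)^L\le1-\xi$. This gives the stated formula.

Theorem 1 excludes each $L<L_*$ for large $N$. If $\beta'b\ne qa$, Theorem 3 shows that $L_*$ levels suffice.

If $\beta'b=qa$, add the cut-off $\lceil y(\xi)\rceil$. Bound (10) remains valid. In its last sum, each term with $t_k\ge\xi$ now contributes $O(\Lambda^{-1-(X-Y)(1-\xi)})$, and there are $O(\ln\Lambda)$ such terms. The terms with $t_k<\xi$ form geometric sums as in (11). Hence $L_*+1$ levels suffice. ∎

## Appendix D Auxiliary results

**Lemma D.1.** *Let $Z$ be a Gaussian vector with arbitrary mean and covariance $\Sigma\ne0$. For $t>0$,*

$$\mathbb P(\|Z\|^2\le t\operatorname{tr}\Sigma)\le2\sqrt t .$$

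*Proof.* Let $s_i$ be the eigenvalues of $\Sigma$. A nonzero mean only decreases the Laplace transform of $\|Z\|^2$. The probability is therefore at most

$$e\,\mathbb E\,e^{-\|Z\|^2/(t\operatorname{tr}\Sigma)}\le e\prod_i\Big(1+\frac{2s_i}{t\operatorname{tr}\Sigma}\Big)^{-1/2}\le e\,(1+2/t)^{-1/2}\le2\sqrt t .\qquad∎$$

**Lemma D.2.** *Under Assumptions 1 and 2, $\mathbb P(\mathcal E)\ge1-1/N$ for all $N\ge N_0$.*

*Proof.* We use the covariance concentration bound of [2, Lemma 17], a version of which also appears in [1, Appendix D]. For $\lambda>0$ and $\tau\ge1$, with probability at least $1-2e^{-\tau}$,

$$\big\|(\mathcal C+\lambda)^{-1/2}(\hat{\mathcal C}_s-\mathcal C)(\mathcal C+\lambda)^{-1/2}\big\|_{\rm op}\le\tfrac43t+\sqrt{2t},$$

where

$$t=\frac{A_1^2\tau}{n\lambda^\alpha}\ln\Big(2e\operatorname{tr}[\mathcal C(\mathcal C+\lambda)^{-1}]\,\frac{\mu_1+\lambda}{\mu_1}\Big).$$

Take $\lambda=N^{-1/(\beta+p)}$ and $\tau=\ln(4N)$. Then $t\lesssim N^{\alpha/(\beta+p)-1}\ln^2N\to0$. For large $N$, with probability at least $1-1/N$, both halves satisfy $\pm(\hat{\mathcal C}_s-\mathcal C)\preceq\frac12(\mathcal C+\lambda)$. These inequalities persist when $\lambda$ increases. ∎
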